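# A Short Proof of the Cost Bounds for Hierarchical Reinforcement Learning with Targeted Causal Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical reinforcement learning (HRL) solves a long task by mastering subgoals one at a time, and its cost depends on the order in which they are explored. Khorasani, Salehkaleybar, Kiyavash and Grossglauser (2025) showed that a causally targeted order is asymptotically cheaper than a random one on trees and on semi-Erdős–Rényi graphs. We give a short proof of their four bounds. The upper bounds follow from counting ancestors. For the lower bounds, we attach an exponential clock to each subgoal and compare it with the final subgoal, one pair at a time. On random graphs, the argument improves the upper bound from $O(n^{4/3+2c/3}\log n)$ to $O(n^{1+c})$ and extends the lower bound from OR subgoals to AND and randomly typed subgoals.

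## 1. Introduction

When rewards are sparse, an agent may have to acquire many resources before it receives any feedback. HRL treats these resources as subgoals. Their dependencies form a directed graph, which Hu et al. (2022) proposed to learn by causal discovery.

Khorasani et al. (2025), hereafter KSKG, use the learned graph to decide which subgoal to intervene on next. Their framework is called Hierarchical Reinforcement Learning via Causality (HRC). Their main result, Theorem 7.4, separates the training cost of a targeted strategy from that of a random one. Its proof expands the cost over a Markov chain on all $2^n$ sets of subgoals and then uses several separate estimates.

In this paper, we prove that theorem by estimating a single quantity, the expected number of iterations. Our contributions are the following:

- We reduce all four bounds to this first moment (Section 4). No transition matrix, second-moment estimate or concentration inequality is needed.
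- We prove the theorem with explicit constants, a smaller upper bound on random graphs, and more general subgoal types (Section 5 and Appendix A).
- The original statement specifies neither the subgoal types nor the depth of the final subgoal, and its lower bounds fail for some choices. We determine which choices are admissible (Appendix B). The main proof does not use this appendix.

## 2. Related Work

**Cost of causal HRL:** The only earlier proof we know is that of KSKG (Appendix E). For trees, they estimate the probability of stopping at each iteration. For the random-graph lower bound, they compare the probabilities of entire intervention sets, using a four-case relabelling lemma, a sequence of swaps and double counting. For the upper bound, they combine a recurrence for the mean number of ancestors, a truncated second moment, and a Chernoff bound on degrees. We keep their model and their idea of bounding the targeted strategy by the number of ancestors. We use none of their lemmas.

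**Exponential clocks:** Running a discrete random process on exponential clocks is a classical device; see Athreya and Karlin (1968) and Rubin's construction in Davis (1990). Our recursion (4) is first-passage percolation (Hammersley and Welsh, 1965) for OR subgoals, and a Markov PERT network (Kulkarni and Adlakha, 1986) for AND subgoals.

**Random acyclic graphs:** The semi-Erdős–Rényi graph is the model of Barak and Erdős (1984), surveyed by Foss et al. (2024). Simon et al. (1993) and Pittel and Tungol (2001) study its reachable sets in detail. We need only the standard first-moment count of paths.

## 3. Problem Statement and Notations

The *subgoal structure* is a directed acyclic graph on $g_1,\dots,g_n$, where $g_n$ is the *final subgoal*. Each subgoal has type AND or OR, and a *root* is a subgoal without parents. We write $\mathcal A$ for the set consisting of $g_n$ and its ancestors.

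HRC maintains an intervention set $IS$, initially empty, and a controllable set $CS$, initially the set of roots. Iteration $t$ has two steps:

1. Select a subgoal in $CS$ and move it to $IS$.
2. Train the $N_t$ subgoals outside $IS\cup CS$ that have become reachable, and add them to $CS$.

The algorithm stops after the iteration $K$ in which $g_n$ is selected. The random strategy $\mathrm{HRC_b}$ selects uniformly from $CS$. The targeted strategy $\mathrm{HRC_h}$ selects by a ranking rule.

**Definition 3.1 (Tree).** $G(n,b)$ is a rooted tree with edges directed away from the root and at most $b>1$ children per node. The final subgoal lies on the last level, at depth $D=O(\log n)$. In the complete $b$-ary tree, $D\le\log_b n$.

**Definition 3.2 (Semi-Erdős–Rényi graph).** $G(n,p)$ contains each edge $g_i\to g_j$, $i<j$, independently with probability $p=c\log(n)/(n-1)$, where $0<c<1$ and the logarithm is natural. The types are assigned before the edges are drawn. We set $m=n$ if $g_n$ is an AND subgoal. Otherwise, $m$ is the number of OR subgoals.

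In particular, $m=n$ when all subgoals are of OR type. This is the case in which KSKG prove their lower bound for $G(n,p)$.

## 4. Formulating the Cost

Iteration $t$ collects $T$ trajectories for causal discovery and $T'$ trajectories for each subgoal it trains. A trajectory has $t+1$ segments: one for each member of $IS$, and one for exploration or training. If each segment takes $w$ system probes on average, the training cost of KSKG (Section 5 and Appendix E.1) is $\mathbb E[C]$, where

$$
C=w\sum_{t=1}^{K}(t+1)(T+T'N_t). \tag{1}
$$

Here $w,T,T'$ are positive constants. No subgoal is selected twice or trained twice, so $K\le n$ and $\sum_t N_t\le n$. Since $t\le t+1\le 2K$, every run satisfies

$$
\tfrac12\,wT\,K^2\;\le\;C\;\le\;2w(T+T')\,nK. \tag{2}
$$

On trees, KSKG charge every iteration for $b$ trained subgoals (Appendix E.2), and we do the same. Setting $N_t=b$ in (1) gives

$$
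C=\tfrac12\,w(T+bT')\,K(K+3). \tag{3}
$$

Remark 5.6 covers trees with the exact counts $N_t$.

## 5. Cost Analysis

The following assumptions correspond to Assumptions 7.1–7.3 of KSKG, in the form in which their proof uses them.

**Assumption 5.1.** A non-root OR subgoal enters $CS$ when its first parent enters $IS$. A non-root AND subgoal enters $CS$ when its last parent does.

**Assumption 5.2.** The ranking rule prefers members of $\mathcal A$ to all other subgoals.

**Assumption 5.3.** All segments take the same expected number $w$ of probes, so the cost is as in Section 4.

The causal effect rule of KSKG satisfies Assumption 5.2 when the estimated effect is positive on $\mathcal A$ and zero elsewhere. Their shortest path rule satisfies it with the exact heuristic assumed in their Appendix F.1, since the distance to $g_n$ is finite precisely on $\mathcal A$.

The wording of their Assumption 7.2 mentions only that ancestors have nonzero estimated effect, but both of their upper-bound proofs start from the preference stated above. The wording alone would allow fresh i.i.d. positive scores at each iteration, which would turn $\mathrm{HRC_h}$ into $\mathrm{HRC_b}$.

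**Theorem 5.4.** *Under Assumptions 5.1–5.3, the expected cost satisfies the bounds in Table 1.*

*Table 1. Bounds on $\mathbb E[C]$.*

| | Tree $G(n,b)$ | Semi-Erdős–Rényi $G(n,p)$ |
|---|---|---|
| $\mathrm{HRC_h}$ | $\le \frac12 w(T+bT')(D+1)(D+4)$ | $\le 2w(T+T')\,n^{1+c}$ |
| $\mathrm{HRC_b}$ | $\ge \frac18 w(T+bT')\,n^2$ | $\ge \frac1{128} wT\,m^2$ |

The tree bounds are $O(b\log^2 n)$ and $\Omega(n^2b)$. Since $1+c<\frac43+\frac23c$, the random-graph upper bound is $O(n^{4/3+2c/3}\log n)$. With $m=n$, the lower bound is $\Omega(n^2)$. These are the four bounds of KSKG's Theorem 7.4.

The proof, given in Appendix A, uses one construction. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean one, independent of the graph. We call them *clocks*. Define recursively

$$
\tau_j=\xi_j+
\begin{cases}
0, & g_j \text{ is a root},\\
\min\{\tau_i: g_i\to g_j\}, & g_j\text{ is a non-root OR subgoal},\\
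\max\{\tau_i: g_i\to g_j\}, & g_j\text{ is a non-root AND subgoal}.
\end{cases} \tag{4}
$$

**Lemma 5.5.** *On every subgoal structure, $\mathrm{HRC_h}$ has $K\le|\mathcal A|$, and $\mathrm{HRC_b}$ has*

$$
\mathbb E[K]=\sum_{j=1}^n \mathbb P(\tau_j\le\tau_n).
$$

**Remark 5.6 (The factor $b$).** Leaves have no children, so (3) overcharges them. With the exact counts $N_t\le b$, the tree upper bound is unchanged, and our proof gives the lower bound $wTn^2/8$ through (2). This is still $\Omega(n^2b)$ for fixed $b$. Uniformity in $b$ requires the charge (3), because (2) caps the exact cost at $2w(T+T')n^2$.

**Remark 5.7 (Random types).** The experiments of KSKG assign types at random. If each subgoal is independently OR with probability $\theta$, then $\mathbb E[m]\ge(1-\theta+\theta^2)n\ge 3n/4$. Conditioning on the types shows that the $\Omega(n^2)$ bound holds for every $\theta\in[0,1]$.

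## 6. Conclusion

The separation between the two strategies is already visible in the expected number of iterations. A targeted strategy selects only the final subgoal and its ancestors, and these are few. Under the random strategy, linearly many subgoals each have a constant chance of being selected before the final one.

## A. Proof of Theorem 5.4

We use $\mathbb E[K^2]\ge\mathbb E[K]^2$ and the following consequence of symmetry:

$$
\mathbb P(X\le X')\ge\tfrac12\quad\text{if } X \text{ and } X' \text{ are i.i.d.} \tag{5}
$$

### A.1. Proof of Lemma 5.5

**Targeted strategy.** While $g_n\notin IS$, take the first member of $\mathcal A\setminus IS$ in a topological order. Its parents belong to $\mathcal A$ and hence to $IS$, so it lies in $CS$. By Assumption 5.2, the next selection is therefore in $\mathcal A$. Thus $K\le|\mathcal A|$.

**Random strategy.** Start a clock of length $\xi_j$ when $g_j$ enters $CS$, and select $g_j$ when that clock expires. Continue until all subgoals are selected. By Assumption 5.1, $g_j$ is selected at time $\tau_j$, and ties have probability zero.

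By memorylessness, at time zero and after each selection, the remaining lengths of the running clocks are independent mean-one exponentials given the history. The next selection is thus uniform in $CS$, exactly as in $\mathrm{HRC_b}$. In this realization $K=|\{j:\tau_j\le\tau_n\}|$, and we take expectations. ∎

### A.2. Analysis for the Tree

**Lower bound.** Here $\tau_j$ is the sum of the clocks on the path from the root to $g_j$. After common clocks cancel, $\tau_j-\tau_n$ is a sum of $r$ clocks minus a sum of $s$ other clocks. We have $r\le s$ because $g_n$ is on the last level. Dropping $s-r$ of the latter clocks and applying (5) gives $\mathbb P(\tau_j\le\tau_n)\ge\frac12$. Hence $\mathbb E[K]\ge n/2$, and (3) yields

$$
\mathbb E[C]\ge \tfrac18\,w(T+bT')\,n^2 .
$$

**Upper bound.** Substitute $K\le|\mathcal A|=D+1$ into (3). ∎

### A.3. Analysis for the Random Graph

**Lower bound.** By (2), it suffices to show that $\mathbb E[K]\ge m/8$. The term $j=n$ in Lemma 5.5 equals one, so fix $j<n$.

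*Case 1: $g_n$ is an AND subgoal.* With the convention $\max\emptyset=0$, and for either type of $g_j$,

$$
\tau_j\le \xi_j+\max\{\tau_i: i<j,\ g_i\to g_j\},\qquad
\tau_n\ge \xi_n+\max\{\tau_i: i<j,\ g_i\to g_n\}.
$$

Given $\tau_1,\dots,\tau_{j-1}$, the two right-hand sides are i.i.d. By (5), $\mathbb P(\tau_j\le\tau_n)\ge\frac12$, so $\mathbb E[K]\ge n/2$.

*Case 2: $g_n$ is an OR subgoal.* Let $g_j$ be an OR subgoal. Let $Y$ be the least index of a parent of $g_j$, with $Y=j$ if there is none, and let $Y'$ be an independent copy of $Y$. Then

$$
\mathbb P(g_Y\text{ is a root})
\overset{(a)}{\ge}\sum_{i=1}^{j}\mathbb P(Y=i)\,(1-p)^{i-1}
\overset{(b)}{=}\mathbb P(Y\le Y')\ge\tfrac12 .
$$

$(a)$ For $i<j$, the $i-1$ possible edges into $g_i$ are independent of $Y$. If $Y=j$, then $g_Y$ is a root by definition.

$(b)$ For $i\le j$, we have $\mathbb P(Y'\ge i)=(1-p)^{i-1}$.

Now fix a graph in which $g_Y$ is a root. Then either $\tau_j=\xi_j$, or $Y<j$ and $\tau_j\le\xi_Y+\xi_j$. Also $\tau_n\ge\xi_n$, and $\xi_n$ exceeds the sum of two other clocks with probability $(\mathbb E[e^{-\xi_1}])^2=\frac14$. Averaging over the graph gives $\mathbb P(\tau_j\le\tau_n)\ge\frac18$. Summing over the OR subgoals gives $\mathbb E[K]\ge m/8$.

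**Upper bound.** Each member of $\mathcal A$ starts a directed path ending at $g_n$, possibly of length zero. There are $\binom{n-1}{k}$ potential such paths with $k$ edges, and each is present with probability $p^k$. Therefore

$$
\mathbb E[K]\le\mathbb E|\mathcal A|\le\sum_{k=0}^{n-1}\binom{n-1}{k}p^k=(1+p)^{n-1}\le n^c. \tag{6}
$$

By (2), $\mathbb E[C]\le 2w(T+T')\,n^{1+c}$. This completes the proof of Theorem 5.4. ∎

## B. Scope of the Lower Bounds

The lower bounds in Theorem 5.4 depend on the depth of the final subgoal and on the types. This appendix shows that such dependence is unavoidable, and it covers the remaining depths at which the bound holds on complete trees.

**Proposition B.1.** *Consider $\mathrm{HRC_b}$ as $n\to\infty$, with $b$ and $c$ fixed.*

1. *On the complete $b$-ary tree of height $H$, with $g_n$ at an arbitrary depth $D$, the cost is $\Omega(n^2)$ if and only if $H-D=O(\sqrt H)$.*
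2. *On $G(n,p)$, the cost is $\Omega(n^2)$ if and only if $m=\Omega(n)$.*

*Proof.* By (2) and (3), the cost is $\Omega(n^2)$ if and only if $\mathbb E[K]=\Omega(n)$.

**Tree.** Suppose that $H-D=O(\sqrt H)$. For large $H$, at least $n/4$ leaves $g_j$ have a root path that meets the root path of $g_n$ only at the root. For each of them, $\tau_j-\tau_n$ is a difference of independent sums of $H$ and $D$ clocks. By the central limit theorem, $\mathbb P(\tau_j\le\tau_n)$ is bounded away from zero. Hence $\mathbb E[K]=\Omega(n)$.

Otherwise, pass to a subsequence on which $(H-D)/\sqrt H\to\infty$. All but $o(n)$ subgoals $g_j$ have depth at least $(H+D)/2$. For these, $\tau_j-\tau_n$ has mean at least $(H-D)/2$ and variance at most $2H$. Chebyshev's inequality gives $\mathbb P(\tau_j\le\tau_n)\le 8H/(H-D)^2\to0$. Hence $\mathbb E[K]=o(n)$.

**Random graph.** Sufficiency is part of Theorem 5.4. For necessity, pass to a subsequence on which $m=o(n)$ and $g_n$ is an OR subgoal. Fix $L>0$ and set $s=e^{2L}$.

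An AND subgoal $g_j$ with $\tau_j\le s$ has no parent whose clock exceeds $s$. The latter event has probability $(1-pe^{-s})^{j-1}$. Summing over $j$ gives

$$
\mathbb E[K]\le m+\frac{e^s}{p}+n\,\mathbb P(\tau_n>s)=o(n)+n\,\mathbb P(\tau_n>s).
$$

Let $Y$ be the least index of a parent of $g_n$, with $Y=n$ if there is none. Then $\mathbb P(p(Y-1)>L)\le e^{-L}$. If $Y=n$, then $\tau_n=\xi_n$. If $Y=i<n$, then $\tau_n\le\xi_n+\tau_i$, and $\tau_i$ is independent of $Y$.

Moreover, $\tau_i$ is at most the sum of the clocks of $g_i$ and its ancestors. The path count in (6) therefore gives $\mathbb E[\tau_i]\le e^{p(i-1)}$. By Markov's inequality,

$$
\mathbb P(\tau_n>s)\le e^{-L}+\frac{1+e^L}{s}\le 3e^{-L}.
$$

Since $L$ is arbitrary, $\mathbb E[K]=o(n)$. ∎
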